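\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nn}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Invariant measures of random walks on nearest neighbours graphs when the density jumps or vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ points drawn from a smooth positive density $f$ on the $d$-dimensional flat torus, the invariant measure of the random walk on the directed $k$-nearest neighbours graph is known to approach a multiple of $f^{2+2/d}$ when $n\gg k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. We show that this can fail if $f$ jumps or vanishes. If $f$ is positive and smooth apart from jumps by constant factors across disjoint smooth hypersurfaces, the invariant measure still converges in this range of $k$, but a jump of $f$ by a factor $t$ becomes a jump of the limit by a factor
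\[
t^{\frac{\log t+(d+1)\log\log t}{2d\log 2}+O(1)}\qquad (t\to\infty)
\]
instead of $t^{2+2/d}$. We also construct a $C^\infty$ density with a single zero for which, when $n^\theta\le k\le n^{1-\theta}$ with $\theta>0$ fixed, the invariant measure converges to the Dirac mass at that zero.
\end{abstract}

\section{Introduction}

Consider $n$ independent points drawn from a density $f$, each joined by directed edges to its $k$ nearest neighbours. Von Luxburg and Alamgir \cite{roadmap} asked whether $f$ can be recovered from this unweighted graph. Hashimoto, Sun and Jaakkola \cite{HSJ} proposed to use the invariant measure $\pi_{k,n}$ of the random walk on the graph, and justified this by a steady-state diffusion approximation. If $f$ is regular and positive, the rescaled walk is close to the diffusion with generator
\begin{equation}\label{eq:L}
\LL g=\frac{f^{-2/d}}{2(d+2)}\left(\Delta g+2\nabla\log f\cdot\nabla g\right),
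\end{equation}
whose reversible measure $\tilde\mu$ has density proportional to $f^{2+2/d}$. The measures $\pi_{k,n}$ then converge weakly to $\tilde\mu$, provided that
\begin{equation}\label{eq:range}
n\gg k\gg n^{2/(d+2)}(\log n)^{d/(d+2)} .
\end{equation}
Bonis \cite{Bonis} quantified this convergence with Stein's method. Proposition 8 of that paper states that, for a smooth and strictly positive density on the flat torus and $C\log n<k<n$,
\begin{equation}\label{eq:bonis}
W_2(\pi_{k,n},\tilde\mu)\le C\left(\sqrt{\frac{\log n}{k}}\left(\frac nk\right)^{1/d}+\left(\frac kn\right)^{1/d}\right)
\end{equation}
with probability at least $1-C/n$.

Other continuum limits for directed geometric graphs, such as those of \cite{THJ,GNT,YCO}, also assume a regular density. Yet $\tilde\mu$ makes sense for every bounded density, and a dense cluster on a uniform background is already discontinuous. For graphs with a fixed connection radius this causes no difficulty, because the invariant measure is proportional to the degree, a local quantity. One may therefore expect the assumptions behind \eqref{eq:bonis} to be mostly technical. We show that smoothness cannot be weakened to piecewise smoothness, and that positivity cannot be given up even at one point.
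\begin{itemize}
\item Suppose $f$ is positive and smooth apart from jumps by constant factors across disjoint smooth hypersurfaces. Under \eqref{eq:range}, $\pi_{k,n}$ has an explicit limit, in which a jump of $f$ by a factor $t$ becomes a jump by a factor $\Theta_d(t)$ depending only on $t$ and $d$ (Theorem~\ref{thm:limit}).
\item The function $\Theta_d$ grows faster than every power of $t$, and we determine it up to polynomial factors (Theorem~\ref{thm:theta}). As a result, there are piecewise constant densities for which the limit puts almost all its mass on a ball containing almost none of the data (Corollary~\ref{cor:ball}).
\item There is a $C^\infty$ density, positive except at one point, for which $\pi_{k,n}$ converges to the Dirac mass at that point whenever $n^\theta\le k\le n^{1-\theta}$ for a fixed $\theta>0$ (Theorem~\ref{thm:zero}).
\end{itemize}
The growth of $\Theta_d$ has a geometric cause. A point on the sparse side of an interface finds its $k$ neighbours almost as soon as its ball reaches the dense side. A walker leaving the dense side can therefore do little more than double its distance to the interface at each step. It needs about $d^{-1}\log_2t$ consecutive steps on the sparse side to escape, and most of these steps have probability polynomially small in $t$.

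Several ingredients are classical. A local perturbation of a centred random walk is known to survive in the limit as a skewness parameter \cite{HS,MZ}, and $\Theta_d$ encodes such a parameter. Our corrected test functions follow the perturbed test function method \cite{PSV,Evans}. A squared logarithm produced by repeated doubling also occurs in Mahler's functional equation \cite{Mahler,deBruijn}, although we use no result about it. To our knowledge, the effect of a jump or of a zero of $f$ on $\pi_{k,n}$ had not been determined.

The limit theorem is stated and proved in Section~\ref{sec:main}. It relies on the walk across a flat interface, which is studied in Section~\ref{sec:flat} together with $\Theta_d$. Section~\ref{sec:zero} contains the smooth example and Section~\ref{sec:approx} two approximation lemmas.

\section{Notations}

Let $d\ge1$ and $\TT=(\RR/\mathbb Z)^d$. We write $B(x,s)$ for a closed ball, $B$ for the unit ball of $\RR^d$, $\omega$ for its volume and $e_1$ for the first basis vector. The integral of $\phi$ against a measure $p$ is $p(\phi)$. For a Markov kernel $K$, we write $(K-1)\phi=K\phi-\phi$. The Wasserstein distance of order $2$ on $\TT$ is $W_2$.

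Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $f$ on $\TT$. For $2\le k<n$, let $K_n(X_i,\cdot)$ be the uniform measure on the $k$ points of $\{X_1,\dots,X_n\}$ closest to $X_i$. As in \cite{Bonis}, these include $X_i$ itself. We denote by $\pi_{k,n}$ an invariant probability measure of $K_n$. It need not be unique, and our statements hold for all choices simultaneously. Set
\[
r=\left(\frac{k}{\omega n}\right)^{1/d},\qquad \delta=\sqrt{\frac{\log n}{k}},
\]
so that \eqref{eq:range} means $r+\delta/r\to0$. When $f$ is positive, we define the population radius $\rho$ and the population kernel $K$ by
\[
\mu(B(x,\rho(x)))=\frac kn,\qquad K(x,dy)=\frac{f(y)}{\omega r^d}\,1_{B(x,\rho(x))}(y)\,dy .
\]
The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $k$ or $n$.

\section{Steady-state approximation for densities with jumps}\label{sec:main}

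\subsection{Statement}

We work with the following densities.

\begin{assumption}\label{ass}
We have $f=f_0\prod_{j=1}^J t_j^{1_{\Omega_j}}$, where
\begin{enumerate}[label=(\roman*)]
\item $f_0\in C^\infty(\TT)$ is strictly positive and $t_1,\dots,t_J\ge1$ are constants;
\item $\Omega_1,\dots,\Omega_J$ are smooth open sets whose boundaries $\Sigma_1,\dots,\Sigma_J$ are pairwise disjoint.
\end{enumerate}
\end{assumption}

The sets $\Omega_j$ may be nested or disconnected. A factor smaller than one is obtained by passing to the complement. We write $\Sigma=\bigcup_j\Sigma_j$.

At scale $r$, each $\Sigma_j$ looks like a hyperplane. Given $t\ge1$, let $F:\RR^d\to\RR$ equal $t$ on $\{y_1<0\}$ and $1$ elsewhere. For $z\in\RR$, define $\varrho(z)$ by $\int_{B(ze_1,\varrho(z))}F=\omega$. Let $Q(z,\cdot)$ be the law of the first coordinate of a point with density $F/\omega$ on this ball. By Proposition~\ref{pro:profile} below, there are a function $h$ and constants $\beta_+,\beta_->0$ such that
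\[
Qh=h,\qquad h(z)=\beta_\pm z+O(1)\quad\text{for }\pm z\ge0,
\]
and the ratio $\beta_+/\beta_-$ is uniquely determined. We define
\[
\Theta_d(t)=t^{2/d}\,\frac{\beta_+}{\beta_-}.
\]
Under Assumption~\ref{ass}, let $\nu$ be the probability measure on $\TT$ with density
\[
m\ \propto\ f_0^{2+2/d}\prod_{j=1}^J\Theta_d(t_j)^{1_{\Omega_j}} .
\]

\begin{theorem}\label{thm:limit}
Suppose Assumption~\ref{ass} holds. For every $\phi\in C^\infty(\TT)$ there exists $C>0$ such that, for all $2\le k<n$, with probability at least $1-n^{-2}$,
\[
|\pi_{k,n}(\phi)-\nu(\phi)|\le C\left(\frac\delta r+r\right).
\]
In particular, if $k=k_n$ satisfies \eqref{eq:range}, then $W_2(\pi_{k,n},\nu)\to0$ almost surely.
\end{theorem}

For a fixed test function, the rate is thus that of \eqref{eq:bonis}. The limit is $\tilde\mu$ if $\Theta_d(t_j)=t_j^{2+2/d}$ for all $j$, but this equality is far from true for large jumps.

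\begin{theorem}\label{thm:theta}
For every fixed $d\ge1$, as $t\to\infty$,
\[
\log\Theta_d(t)=\frac{(\log t)^2}{2d\log2}+\frac{d+1}{2d\log2}\,\log t\,\log\log t+O(\log t).
\]
\end{theorem}

Since $\Theta_d$ is not multiplicative, the limit is not even a function of the local value of $f$.

\begin{corollary}\label{cor:ball}
Let $A\subset\TT$ be a ball of radius less than $1/8$ and let $\epsilon>0$. There is a piecewise constant density satisfying Assumption~\ref{ass} such that
\[
\mu(A)\le\epsilon,\qquad\tilde\mu(A)\le\epsilon,\qquad\nu(A)\ge1-\epsilon .
\]
Moreover, there is an open set on which $f$ has the same value as in $A$, while $m$ is at most $\epsilon$ times its value in $A$.
\end{corollary}

\begin{proof}
Let $A_1,\dots,A_4$ be the open balls concentric with $A$ whose radii are $1,\dots,4$ times that of $A$. Take $f_0$ constant, the factor $t^2$ on $A_1$, and a factor $t$ on the exterior of each of $A_2,A_3,A_4$. Moving outwards from the centre, the values of $f$ and $m$ are respectively proportional to
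\[
t^2,\ 1,\ t,\ t^2,\ t^3\qquad\text{and}\qquad\Theta_d(t^2),\ 1,\ \Theta_d(t),\ \Theta_d(t)^2,\ \Theta_d(t)^3 .
\]
By Theorem~\ref{thm:theta}, $\Theta_d(t^2)=\Theta_d(t)^{4+o(1)}$, so all claims hold for large $t$.
\end{proof}

\begin{remark}
For each $n$, mollify this density at a scale small enough to change it by at most $n^{-3}$ in $L^1$. The two samples can then be coupled so as to coincide with probability at least $1-n^{-2}$. Hence, even for smooth densities, the constant in \eqref{eq:bonis} cannot be bounded in terms of $d$, $\max f$, $\min f$ and $\|\nabla f\|_{L^1}$ alone.
\end{remark}

\begin{remark}
We do not treat jump ratios which vary along an interface. We also leave open whether $\Theta_d(t)>t^{2+2/d}$ for every $t>1$; Theorem~\ref{thm:theta} gives this only for large $t$.
\end{remark}

\subsection{Proof}

We prove Theorem~\ref{thm:limit}. By enlarging $C$, we may assume that $r$ and $\delta$ are small. Choose disjoint thin tubular neighbourhoods $U_j$ of the $\Sigma_j$. On $U_j$ we have $f=f_jt_j^{1_{\Omega_j}}$, where $f_j$ is a constant multiple of $f_0$. Let $D_j$ be the signed distance to $\Sigma_j$, negative in $\Omega_j$, and set
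\[
\nn=\nabla D_j,\qquad S_j=f_j^{1/d}D_j .
\]
We add an index $j$ to the objects of the flat interface when $t=t_j$. The operator $\LL$ is defined by \eqref{eq:L} on $\TT\setminus\Sigma$.

\subsubsection{Stein's equation}

Let $\sigma=mf^{-2/d}/(2(d+2))$. On each component of $\TT\setminus\Sigma$, this function is a constant multiple of $f^2$, so $\LL g=m^{-1}\operatorname{div}(\sigma\nabla g)$ there. By the Lax--Milgram theorem, the equation
\[
\operatorname{div}(\sigma\nabla g)=(\phi-\nu(\phi))\,m
\]
has a weak solution $g\in H^1(\TT)$. We use the classical regularity theorem for transmission problems \cite[Chapter 3, \S16]{LU}, \cite{LN}: if the interface is smooth, and the positive coefficient and the right-hand side are smooth up to the interface from each side, then so is the weak solution. Moreover $g$ and $\sigma\partial_\nn g$ are continuous across $\Sigma$.

On $\Sigma_j$, the ratio of the inner to the outer value of $\sigma$ is $\Theta_d(t_j)t_j^{-2/d}=\beta_{j,+}/\beta_{j,-}$. Therefore
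\begin{equation}\label{eq:stein}
\LL g=\phi-\nu(\phi)\ \text{ on }\TT\setminus\Sigma,\qquad
\frac{\partial_\nn g_{\rm out}}{\beta_{j,+}}=\frac{\partial_\nn g_{\rm in}}{\beta_{j,-}}\ \text{ on }\Sigma_j .
\end{equation}
Let $\ell_j(z)=\beta_{j,\pm}z$ for $\pm z\ge0$. Choose $\psi_j\in C_c^\infty(U_j)$ equal to $\partial_\nn g_{\rm out}/(\beta_{j,+}f_j^{1/d})$ on $\Sigma_j$, and write
\begin{equation}\label{eq:split}
g=u+\sum_j\psi_j\,\ell_j(S_j).
\end{equation}
By \eqref{eq:stein}, the normal derivative of $u$ vanishes on both sides of $\Sigma$. As $u$ is continuous and piecewise smooth, its gradient is Lipschitz on $\TT$.

\subsubsection{Generator comparison}

If $B(x,\rho(x))$ does not meet $\Sigma$, then $\rho(x)=rf(x)^{-1/d}(1+O(r))$. A Taylor expansion then gives, for every $v$ with bounded $C^3$ norm on this ball,
\begin{equation}\label{eq:bulk}
(K-1)v(x)=r^2\LL v(x)+O(r^3).
\end{equation}
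Near $\Sigma$, the kinks in \eqref{eq:split} have to be corrected. We call \emph{profile} a Lipschitz function $H:\RR\to\RR$ for which there are slopes $\alpha_\pm$, constants $\gamma_\pm$ and $\kappa>0$ such that
\[
|H(z)-\alpha_\pm z-\gamma_\pm|+|H'(z)-\alpha_\pm|\le Ce^{-\kappa|z|}\qquad\text{for almost every }\pm z>0 .
\]
For $\eta>0$, let $w_\eta(x)=\exp(-\eta\operatorname{dist}(x,\Sigma)/r)$.

\begin{lemma}\label{lem:gen}
Let $H$ be a profile, let $\ell(z)=\alpha_\pm z$ for $\pm z\ge0$, and let $\psi\in C_c^\infty(U_j)$. The function $G=r\psi H(S_j/r)$ is Lipschitz uniformly in $r$. For all small enough $\eta>0$, uniformly on $\TT\setminus\Sigma$,
\[
(K-1)G=r\psi\cdot\big((Q_j-1)H\big)(S_j/r)+r^2\LL\big(\psi\,\ell(S_j)\big)+O(r^3+r^2w_\eta).
\]
\end{lemma}

\begin{proof}
We drop the index $j$. The Lipschitz bound follows from $r|H(S/r)|\le C(|S|+r)$. For the expansion, only points $x$ within distance $Cr$ of the support of $\psi$ matter. Let $z=S(x)/r$, and fix $L\ge2$ such that $|S(y)-S(x)|\le Lr$ for all $y\in B(x,\rho(x))$.

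For a function $W$, let $\|W\|_z$ be the sum of its supremum norm and its Lipschitz constant on $[z-L,z+L]$. Lemma~\ref{lem:flat} and the bound $|\psi(y)-\psi(x)|\le Cr$ give
\begin{equation}\label{eq:layer}
(K-1)\big[r\psi W(S/r)\big](x)=r\psi(x)\,(Q-1)W(z)+O\big(r^2(1+|z|)\|W\|_z\big).
\end{equation}
If $|z|\le L$, then $w_\eta(x)\ge c$, and the claim follows from \eqref{eq:layer} with $W=H$.

If $z>L$, the ball does not meet $\Sigma$. Write $H(z')=\alpha_+z'+\gamma_++W(z')$. The affine part contributes the smooth function $\psi(\alpha_+S+r\gamma_+)$ to $G$, and we apply \eqref{eq:bulk} to it. We apply \eqref{eq:layer} to $W$. Here $\|W\|_z\le Ce^{-\kappa z}$, and $(Q-1)W(z)=(Q-1)H(z)$ because a step of $Q$ from $z\ge1$ is centred. Finally, $(1+z)e^{-\kappa z}\le Cw_\eta(x)$ for small $\eta$. The case $z<-L$ is identical.
\end{proof}

The regular part of \eqref{eq:split} satisfies
\begin{equation}\label{eq:reg}
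(K-1)u=r^2\LL u+O(r^3+r^2w_\eta).
\end{equation}
By \eqref{eq:bulk}, this needs checking only when $\operatorname{dist}(x,\Sigma)\le Cr$. In that case, with $Y\sim K(x,\cdot)$, we have $(K-1)u(x)=\nabla u(x)\cdot\EE[Y-x]+O(r^2)$. By Lemma~\ref{lem:flat} and the symmetry of the flat interface, $\EE[Y-x]$ is a multiple of $\nn(x)$ of size $O(r)$, up to an error $O(r^2)$. Since $\nn(x)\cdot\nabla u(x)=O(r)$, we get $(K-1)u(x)=O(r^2)$, as required.

By Proposition~\ref{pro:profile}, the harmonic functions $h_j$ can be taken to be profiles. Set
\[
G_1=u+\sum_jr\psi_jh_j(S_j/r).
\]
Combining Lemma~\ref{lem:gen} with \eqref{eq:stein}, \eqref{eq:split} and \eqref{eq:reg}, we obtain $\eta>0$ such that
\begin{equation}\label{eq:G1}
(K-1)G_1=r^2(\phi-\nu(\phi))+O(r^3+r^2w_\eta).
\end{equation}

A second test function shows that the walk spends little time near $\Sigma$. The second part of Proposition~\ref{pro:profile} provides profiles $H_j$ with $((Q_j-1)H_j)(S_j/r)\ge w_\eta$ on $U_j$. Take nonnegative $\tilde\psi_j\in C_c^\infty(U_j)$ equal to $1$ near $\Sigma_j$, and let $G_2=\sum_jr\tilde\psi_jH_j(S_j/r)$. Outside any fixed neighbourhood of $\Sigma$ we have $w_\eta\le Cr$, so Lemma~\ref{lem:gen} gives
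\begin{equation}\label{eq:G2}
(K-1)G_2\ge rw_\eta-Cr^2 .
\end{equation}

Both $G_1$ and $G_2$ are deterministic and Lipschitz uniformly in $r$. Almost surely no sample point lies on $\Sigma$. Since $\pi_{k,n}((K_n-1)G_i)=0$, Lemma~\ref{lem:sample} shows that, with probability at least $1-n^{-2}$,
\[
|\pi_{k,n}((K-1)G_i)|\le Cr\delta,\qquad i=1,2 .
\]
By \eqref{eq:G2}, $\pi_{k,n}(w_\eta)\le C(r+\delta)$. Inserting this in \eqref{eq:G1} yields
\[
r^2|\pi_{k,n}(\phi)-\nu(\phi)|\le C(r\delta+r^3+r^2\delta),
\]
which is the announced bound. Under \eqref{eq:range}, the Borel--Cantelli lemma, applied to a countable dense family of test functions, gives almost sure weak convergence. On the compact space $\TT$ this is equivalent to convergence in $W_2$. \qed

\section{The walk across a flat interface}\label{sec:flat}

Fix $t\ge1$, let $a=t^{-1/d}$ and let $(Z_i)_{i\ge0}$ be the Markov chain with kernel $Q$. We use three properties of this kernel.
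\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} The radius $\varrho$ is $1$-Lipschitz and $a\le\varrho\le1$. From $z\ge1$, a step is the first coordinate of a uniform point of $B$. From $z\le-a$, it is $a$ times such a variable.
\item\label{Q2} We have $\varrho(z)\ge\min(z,1)$ for $z\ge0$, and $\varrho(z)\le z+2a$ for $z\ge-a$.
\item\label{Q3} If $0<s\le\varrho(z)$, then $Q(z,dy)\ge cs^{d-1}dy$ on $[z-3s/4,z+3s/4]$, with $c$ depending only on $d$. In particular, a step in a prescribed direction with length between $s/4$ and $s/2$ has probability at least $cs^d$.
\end{enumerate}
The upper bound in \ref{Q2} holds because $B(ze_1,z+2a)$ contains $B(-ae_1,a)$, whose $F$-mass is already $\omega$. The other statements follow directly from the definition and $1\le F\le t$.

\begin{proposition}\label{pro:profile}
\begin{enumerate}[label=(\roman*)]
\item There is a profile $h$ with positive slopes $\beta_\pm$ such that $Qh=h$. Every measurable solution of $Q\tilde h=\tilde h$ with $\tilde h(z)=\tilde\beta_\pm z+O(1)$ for $\pm z\ge0$ has $(\tilde\beta_+,\tilde\beta_-)$ proportional to $(\beta_+,\beta_-)$.
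\item For every $\eta>0$, there is a profile $H$ such that $(Q-1)H(z)\ge e^{-\eta|z|}$ for all $z$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{pro:profile}}

Let $I=[-3,3]$. Outside $I$, the chain is a symmetric random walk with steps bounded by $1$, so it returns to $I$ almost surely. Let $R$ be the kernel of the chain observed at its successive visits to $I$. By \ref{Q3} with $s=a$, a power of $R$ satisfies Doeblin's condition. Hence $R$ has a unique invariant probability measure $p$, and $R^i(z,\cdot)\to p$ in total variation, uniformly in $z$ and exponentially fast. Again by \ref{Q3}, $p$ charges every open subinterval of $I$.

Let $b$ be a Lipschitz function vanishing outside $I$. We claim that
\begin{equation}\label{eq:poisson}
\chi-Q\chi=b
\end{equation}
has a bounded solution if and only if $p(b)=0$, and that such a solution is a profile with zero slopes. Let $\tau_I$ be the entrance time in $I$. A bounded solution satisfies $\chi(z)=\EE_z[\chi(Z_{\tau_I})]$ by optional stopping. Thus $\chi-R\chi=b$ on $I$, and $p(b)=0$. Conversely, if $p(b)=0$, we set $\chi=\sum_{i\ge0}R^ib$ on $I$ and extend it by the same formula.

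By \ref{Q1}, the map $z\mapsto Q(z,\cdot)$ is Lipschitz in total variation, so $\chi=Q\chi+b$ is Lipschitz. For $z\ge3$, let $o(z)$ be the oscillation of $\chi$ on $[z,\infty)$. Stopping the chain when it enters $[z+1,z+2]$ shows that $o(z+1)$ is the oscillation of $\chi$ on this interval. For $y$ in this interval, $Q(y,\cdot)$ is supported in $[z,\infty)$ and dominates a fixed multiple of Lebesgue measure on $[z+5/4,z+7/4]$. Hence $o(z+1)\le(1-c)o(z)$, and $\chi$ converges exponentially fast at $+\infty$. The Lipschitz property of the kernel then gives $|\chi'(z)|\le Co(z-2)$ for almost every $z\ge5$. The same argument at scale $a$ applies at $-\infty$, which proves the claim.

Now let
\[
l_+(z)=\max(z-2,0),\qquad l_-(z)=\max(-z-2a,0),\qquad b_\pm=(Q-1)l_\pm .
\]
A step from $z\le1$ cannot end above $2$, and by \ref{Q2} a step from $z\ge-a$ cannot end below $-2a$. Together with \ref{Q1}, this gives
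\begin{equation}\label{eq:b}
b_+(z)=\Lambda(z-2),\qquad b_-(z)=a\Lambda(z/a+2),\qquad\text{where }\Lambda(s)=\frac1\omega\int_B\max(y_1-|s|,0)\,dy .
\end{equation}
These functions are Lipschitz, nonnegative and nonzero, with supports $[1,3]$ and $[-3a,-a]$.

Set $\beta_\pm=1/p(b_\pm)$ and solve \eqref{eq:poisson} with $b=\beta_+b_+-\beta_-b_-$. Then $h=\beta_+l_+-\beta_-l_-+\chi$ is a profile with slopes $\beta_\pm$, and $Qh=h$. If $\tilde h$ is as in (i), then $\tilde h-\tilde\beta_+l_++\tilde\beta_-l_-$ is a bounded solution of \eqref{eq:poisson} with $b=\tilde\beta_+b_+-\tilde\beta_-b_-$. Therefore $\tilde\beta_+p(b_+)=\tilde\beta_-p(b_-)$. This proves (i) and shows that
\begin{equation}\label{eq:theta}
\Theta_d(t)=t^{2/d}\,\frac{p(b_-)}{p(b_+)} .
\end{equation}

For (ii), let $T(z)=\max(3-|z|,0)$ and $\lambda=p(T)/p(b_+)$. Solving \eqref{eq:poisson} with $b=\lambda b_+-T$ gives a profile $H_0=\lambda l_++\chi$ with $(Q-1)H_0=T$. The profile $H_1(z)=e^{-\eta|z|}$ satisfies $(Q-1)H_1\ge cH_1$ for $|z|\ge2$, by symmetry of the steps, and $(Q-1)H_1\ge-1$ everywhere. A large multiple of $H_1+2H_0$ is thus suitable. \qed

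\subsection{Proof of Theorem~\ref{thm:theta}}

In this proof, constants depend only on $d$ and $t$ is large. Let
\[
N=\log_2\frac1a=\frac{\log t}{d\log2},\qquad E=2^{-dN^2/2}N^{-(d+1)N/2},\qquad A_-=[-3a,0],\qquad A_+=[1,3].
\]
We shall prove that
\begin{equation}\label{eq:goal}
p(b_-)=e^{O(N)}p(A_-),\qquad p(b_+)=e^{O(N)}E\,p(A_-).
\end{equation}
The theorem follows by inserting these estimates in \eqref{eq:theta}.

For $A\subset I$ and an integer $M\ge0$, averaging the identities $pR^i=p$ over $0\le i\le M$ gives
\begin{equation}\label{eq:hit}
p(A)\ge\frac1{M+1}\int_I\PP_z(Z_i\in A\text{ for some }0\le i\le M)\,p(dz).
\end{equation}
By \ref{Q3} with $s=a$, the chain started in $A_-$ reaches any prescribed one of the intervals $[-5a/2,-3a/2]$ and $[a,2a]$ within $16$ steps with probability at least $(ca^d)^{16}\ge e^{-CN}$. By \eqref{eq:b}, we have $b_-\le1_{A_-}$, and $b_-\ge ca$ on the first interval. With \eqref{eq:hit}, this proves the first part of \eqref{eq:goal}.

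\medskip\noindent\emph{Lower bound on $p(b_+)$.} For $0<z\le1$, the ball $B(ze_1,z)$ lies in $B(ze_1,\varrho(z))$. Considering a cap of this ball of height $2z/N$, we get
\[
Q\big(z,[2z(1-1/N),2z]\big)\ge cz^dN^{-(d+1)/2}.
\]
Start from $[a,2a]$ and make $M=\lfloor N\rfloor-1$ such steps. Since $(1-1/N)^N\ge1/4$, the position after $i\le M$ steps lies in $[2^{i-2}a,2^{i+1}a]\subset(0,1]$. The final position lies in $[1/16,1]$, and the probability of the whole sequence is at least
\[
\prod_{i=0}^{M-1}c\,(2^{i-2}a)^dN^{-(d+1)/2}\ge e^{-CN}E .
\]
From $[1/16,1]$, properties \ref{Q2} and \ref{Q3} with $s=1/16$ bring the chain to $[3/2,5/2]$ in a bounded number of steps with probability at least $c$. On that interval $b_+\ge c$. Hence \eqref{eq:hit} gives $p(b_+)\ge e^{-CN}E\,p(A_-)$.

\medskip\noindent\emph{Upper bound on $p(b_+)$.} We have $p(b_+)\le p(A_+)$. Let $\tau=\min\{i\ge1:Z_i\le0\}$. The representation of an invariant measure by excursions from a set \cite[Theorem 10.0.1]{MT}, applied to $R$ and $[-3,0]$, reads
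\begin{equation}\label{eq:exc}
p(A_+)=\int_{[-3,0]}\EE_z\Big[\sum_{1\le i<\tau}1_{A_+}(Z_i)\Big]\,p(dz).
\end{equation}
Only $z\in(-a,0]$ contribute, and for them $Z_1\le2a$ by \ref{Q2}.

From any point of $A_+$, the chain reaches $[1/4,1/2]$ in a bounded number of steps with probability at least $c$. It then jumps to $(-\infty,0]$ with probability at least $1-(1/2+2a)^d\ge1/4$. So once $A_+$ is reached, the expected number of visits to it before $\tau$ is at most $C$.

By \ref{Q2}, $Z_{i+1}+2a\le2(Z_i+2a)$ whenever $Z_i>0$. To reach $A_+$ from $(0,2a]$ without visiting $(-\infty,0]$, the chain must therefore stay positive for at least $M=\lfloor N\rfloor-2$ steps. Thus \eqref{eq:exc} gives
\begin{equation}\label{eq:surv}
p(A_+)\le C\,p(A_-)\sup_{0<z\le2a}\PP_z(Z_1>0,\dots,Z_M>0).
\end{equation}
We bound this probability with moments. For $z>0$ and $q\ge0$, using $F=1$ on $\{y_1>0\}$ and \ref{Q2},
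\[
\EE_z\big[(Z_1+2a)^q1_{Z_1>0}\big]\le\frac1\omega\int_{B(ze_1,z+2a)}(y_1+2a)^q\,dy=c_q\,(z+2a)^{q+d},
\]
where, by the asymptotics of the Beta function,
\[
c_q=\frac1\omega\int_B(1+y_1)^q\,dy\le C\,2^q(1+q)^{-(d+1)/2}.
\]
By induction on $M$ and the Markov property,
\[
\PP_z(Z_1>0,\dots,Z_M>0)\le(z+2a)^{dM}\prod_{i=0}^{M-1}c_{id}.
\]
For $z\le2a$, the right-hand side is at most
\[
C^M(4a)^{dM}\,2^{dM(M-1)/2}\,(M!)^{-(d+1)/2}\le e^{CN}E .
\]
Together with \eqref{eq:surv}, this completes the proof of \eqref{eq:goal}. \qed

\section{A smooth density with a single zero}\label{sec:zero}

\subsection{Context and statement}

The previous sections show that a dense region with a sharp edge is much easier to enter than to leave. This depends on ratios of values of $f$, so near a zero of $f$ it can happen without any loss of smoothness. We place small bumps near the zero, each much denser than its surroundings, so that for every large $n$ the walk can enter the smaller ones but not leave them.

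Let $f_0\in C^\infty(\TT)$ be positive outside the origin and such that
\[
f_0(x)=\exp\big(-(\log(1/|x|))^{3/2}\big)\qquad\text{for }0<|x|\le1/10 .
\]
Let $\zeta\in C_c^\infty(\RR^d)$ be nonnegative, nonzero and supported in $B(e_1,1/10)$. Identifying a neighbourhood of the origin in $\TT$ with a ball of $\RR^d$, define
\begin{equation}\label{eq:example}
f(x)=c_0\Big(f_0(x)+\sum_{i\ge2}e^{-i^{4/3}}\zeta(10^ix)\Big),
\end{equation}
where $c_0$ is the normalizing constant. The series converges in $C^q$ for every $q$. Hence $f$ is $C^\infty$, and it vanishes only at $0$.

\begin{theorem}\label{thm:zero}
Let $f$ be given by \eqref{eq:example}, let $0<\theta<1/2$ and let $\epsilon>0$. Almost surely, for all large $n$ and all $k$ with $n^\theta\le k\le n^{1-\theta}$, the measure $\pi_{k,n}$ is supported in $B(0,\epsilon)$. In particular, in this range of $k$, $\pi_{k,n}$ converges almost surely in $W_2$ to the Dirac mass at $0$.
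\end{theorem}

\subsection{Proof}

We may assume $\epsilon\le1/80$. Let $j=\lceil(\log n)^{7/10}\rceil$ and $s=2\cdot10^{-j}$. The bumps with index $i\ge j$ lie in $B(0,s)$, and those with $i<j$ do not meet $B(0,3s)$. Almost surely, the following holds for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item Every ball of $\mu$-mass at least $n^{\theta/2-1}$ contains a sample point.
\item If a set of the form $B(x,\varsigma)$ or $B(x,\varsigma)\setminus B(0,s)$ contains $k\ge n^\theta$ sample points, its $\mu$-mass is at least $k/(2n)$.
\item The ball $B(0,s)$ contains at least $n^{1-\theta}$ sample points, and $B(0,3s)\setminus B(0,s)$ contains none.
\end{enumerate}
Indeed, since $f$ is bounded, every ball lies between two members of a deterministic family of $n^C$ balls whose masses differ by at most $1/n$. So (a) and (b) follow from Chernoff's bound, a union bound and the Borel--Cantelli lemma. For (c), the $j$-th bump has mass $c\,10^{-jd}e^{-j^{4/3}}=n^{-o(1)}$, while the annulus has mass at most $Ce^{-j^{3/2}}\le C\exp(-(\log n)^{21/20})$.

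Let $\mathcal C$ be the set of sample points in $B(0,s)$. By (c), the $k$ neighbours of a point of $\mathcal C$ are within distance $2s$ of it, and so belong to $\mathcal C$. Thus the walk cannot leave $\mathcal C$. It suffices to show that $\mathcal C$ can be reached from every sample point outside $B(0,\epsilon)$, for these points are then transient.

By (b), every sample point is joined to all sample points within distance $cn^{(\theta-1)/d}$. By (a), every ball of radius $C_\epsilon n^{(\theta/2-1)/d}$ centred outside $B(0,\epsilon)$ contains a sample point. Since $\TT\setminus B(0,\epsilon)$ is connected, all sample points in this set can be reached from one another. Some of them lie in the convex set
\[
\Gamma=\{x:\ x_1\le-|x|/2,\ |x|\le1/40\}.
\]
Suppose that $\mathcal C$ cannot be reached from them. Among the points of $\Gamma$ which can be reached, let $x$ have the smallest norm, and let $\varsigma$ be the distance from $x$ to its $k$-th neighbour. Then $|x|>s$. Since $B(x,|x|+s)$ contains $\mathcal C$, we have $\varsigma\le|x|+s\le2|x|$.

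If $y$ belongs to a bump with index $i<j$, then
\[
|y-x|\ge|x|-y\cdot\frac x{|x|}\ge|x|+10^{-i}\Big(\frac12-\frac1{10}\Big)\ge|x|+2s .
\]
So $B(x,\varsigma)\setminus B(0,s)$ meets no bump. It contains all $k$ neighbours of $x$, as none of them is in $\mathcal C$. Since $f_0$ increases with the norm on $B(0,1/10)$, (b) gives
\begin{equation}\label{eq:massball}
\frac k{2n}\le c_0\,\omega\varsigma^df_0(3x).
\end{equation}

The set $\Gamma$ contains the ball with centre $x'=-|x|e_1/2$ and radius $|x|/10$. With $\lambda=\varsigma/(2|x|)\le1$, it therefore contains
\[
B'=B\big((1-\lambda)x+\lambda x',\ \varsigma/20\big).
\]
Every $y\in B'$ satisfies $|y-x|\le\frac85\lambda|x|<\varsigma$ and $|x|/3\le|y|<|x|$. By \eqref{eq:massball},
\[
\mu(B')\ge20^{-d}\,\frac k{2n}\,\frac{f_0(x/3)}{f_0(3x)}\ge c\,n^{\theta-1}\exp\big(-C\sqrt{\log(1/s)}\big)\ge n^{\theta/2-1}
\]
for large $n$. By (a), $B'$ contains a sample point. This point is a neighbour of $x$, lies in $\Gamma$ and has a smaller norm than $x$, a contradiction. \qed

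\section{Approximation arguments}\label{sec:approx}

It remains to prove the two lemmas used in Section~\ref{sec:main}. Throughout, Assumption~\ref{ass} holds and $r$ and $\delta$ are small. The first lemma compares $K$ with the kernel of the flat interface.

\begin{lemma}\label{lem:flat}
Let $x$ range over a compact subset of $U_j$. Let $z=S_j(x)/r$, let $Y\sim K(x,\cdot)$ and set $\xi=f_j(x)^{1/d}(Y-x)/r$. Then $|\xi|\le2$ and
\begin{equation}\label{eq:S}
S_j(Y)/r=z+\nn(x)\cdot\xi+O(r(1+|z|)).
\end{equation}
Moreover, the law of $\xi$ is within $O(r)$ in total variation of the law with density
\[
\omega^{-1}\,t_j^{1_{\{z+\nn(x)\cdot\xi<0\}}}\,1_{\{|\xi|\le\varrho_j(z)\}},
\]
under which $z+\nn(x)\cdot\xi$ has law $Q_j(z,\cdot)$.
\end{lemma}

\begin{proof}
For $|\xi|\le2$, put $y=x+rf_j(x)^{-1/d}\xi$. We have $\nabla S_j(x)=f_j(x)^{1/d}\nn(x)+O(r|z|)$, so Taylor's formula gives \eqref{eq:S} with $y$ in place of $Y$. Consequently, $S_j(y)$ and $z+\nn(x)\cdot\xi$ can have different signs only if $|z|\le3$, and then only for $\xi$ in a slab of width $O(r)$. Since $f_j(y)/f_j(x)=1+O(r)$, the two weights
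\[
\xi\mapsto f(y)/f_j(x)\qquad\text{and}\qquad\xi\mapsto t_j^{1_{\{z+\nn(x)\cdot\xi<0\}}}
\]
are at distance $O(r)$ in $L^1(B(0,2))$. Both are bounded above and below by positive constants. Hence the radii of the centred balls on which they have integral $\omega$ differ by $O(r)$. These radii are $f_j(x)^{1/d}\rho(x)/r$ and $\varrho_j(z)\le1$, and all claims follow.
\end{proof}

The second lemma controls the sampling error. Its proof is the comparison of concentric balls used in \cite[Section 5.2]{Bonis}, which needs no regularity of $f$.

\begin{lemma}\label{lem:sample}
Let $G$ be a deterministic $L$-Lipschitz function on $\TT$. With probability at least $1-n^{-2}/2$,
\[
\max_{i\le n}|K_nG(X_i)-KG(X_i)|\le CLr\delta .
\]
\end{lemma}

\begin{proof}
Condition on $X_i=x$. Let $v$ be a function with $|v|\le1$ which vanishes outside a set of $\mu$-mass at most $2k/n$. Since $\log n\le k$, Bernstein's inequality gives
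\begin{equation}\label{eq:bern}
\Big|\sum_{l\le n}v(X_l)-n\mu(v)\Big|\le Ck\delta
\end{equation}
with probability at least $1-n^{-3}/6$. The term $l=i$ is absorbed because $k\delta\ge1$. We apply \eqref{eq:bern} three times.

First, the ball centred at $x$ with mass $2k/n$ contains at least $k$ sample points. So the smallest ball $B_1$ centred at $x$ containing $k$ sample points has radius $O(r)$.

Second, $B_2=B(x,\rho(x))$ contains $k+O(k\delta)$ sample points. As $B_1$ and $B_2$ are concentric, their symmetric difference contains $O(k\delta)$ sample points, and $|G-G(x)|\le CLr$ at each of them.

Third, taking $v=(G-G(x))1_{B_2}/(L\rho(x))$,
\[
\sum_{X_l\in B_2}(G(X_l)-G(x))=k\,(K-1)G(x)+O(Lrk\delta).
\]
By the second point, the same estimate holds for the sum over $B_1$, which equals $k(K_n-1)G(x)$. A union bound over $i$ ends the proof.
\end{proof}

\end{document}
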